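\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{How Stationarity Can Depend on the Copula in\\ Multivariate Log-linear Count Autoregression}
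\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the existence of stationary solutions of the log-linear Poisson autoregression
$\bnu_{t+1}=\bd+\bA\bnu_t+\bB\log(\bY_t+\mathbf 1)$, whose components are linked by a copula on their waiting times.
The known sufficient conditions do not involve the copula, and we show how far such conditions can go.
Bounds on the spectral norms of $\bA$, $\bB$ and $\bA+\bB$ guarantee a stationary solution, in all dimensions and for all copulas,
if and only if an explicit function $\kappa$ of the bounds is less than one. A bivariate model with all three norms below $3/4$
can have no stationary solution, which disproves the log-linear case of a conjecture of Doukhan, Fokianos, St{\o}ve and Tj{\o}stheim.
When $\kappa>1$ and the bounds on $\bB$ and $\bA+\bB$ are positive, we determine every way in which stationarity can depend on the
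copula of $k$ given components, the model being allowed further components: the sets of $k$-variate copulas that occur are exactly the
$F_\sigma$ sets. For instance, for every $\epsilon>0$ there is a model, of large dimension, with $\bA=\mathbf 0$ and $\|\bB\|\le1+\epsilon$
that has a stationary solution under the equicorrelated Gaussian copula with parameter $\phi\in[0,1)$ precisely when $\phi$ is rational.
\end{abstract}

\noindent
\textbf{Keywords:} copula, count time series, $F_\sigma$ set, log-linear model, Markov chain, spectral norm, stationarity.

\tableofcontents

\section{Introduction}

Autoregressive models for vectors of counts are usually based on thinning, on a latent process, or on an intensity that depends
on past observations; see \citet{F24} for a review. We are concerned with a model of the third kind, the log-linear Poisson autoregression
of \citet{DFST}. Its distinctive feature is a copula $C$ placed on the exponential waiting times of the underlying Poisson processes.
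The model thus has two ingredients. The coefficients $(\bd,\bA,\bB)$ govern the intensities, and $C$ governs the contemporaneous dependence
without changing the conditional marginals.

The stationarity conditions available for this model involve the coefficients alone. \citet{DFST} assume that the norms of $\bA$ and $\bB$
add up to less than one, using the $l^1$ operator norm for the model itself and the spectral norm $\|\cdot\|$ for a perturbed version.
They conjecture that $\|\bA+\bB\|<1$ is enough for weak dependence, in both the linear and the log-linear model.
\citet{DT} show that $\rho(\bA+\bB)<1$ is the optimal stationarity condition for the linear model, where $\rho$ is the spectral radius.
For the log-linear model they obtain the sufficient condition $\rho(|\bA|+|\bB|)<1$, with entrywise absolute values, and they point out
that neither their results nor the earlier ones depend on the copula. In dimension one, \citet{DDM} need only
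$\max(|a|,|b|,|a+b|)<1$. It is therefore natural to hope for a necessary and sufficient condition on the coefficients of the log-linear model.
We show that there is none. Our contributions are the following.
\begin{enumerate}
\item We find the best possible sufficient condition in terms of upper bounds on $\|\bA\|$, $\|\bB\|$ and $\|\bA+\bB\|$.
It has the form $\kappa<1$ (Proposition \ref{prop:norm}). It is weaker than $\|\bA\|+\|\bB\|<1$. Its sharpness shows that the log-linear conjecture
and the multivariate analogue of the condition of \citet{DDM} both fail in dimension two.
\item We show that the set of copulas under which a given model has a stationary solution is an $F_\sigma$ set, that is, a countable union of
closed sets (Proposition \ref{prop:fsigma}).
\item Our main result is the converse (Theorem \ref{thm:main}). Suppose that $\kappa>1$ and that the bounds on $\bB$ and $\bA+\bB$ are positive.
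For every $F_\sigma$ set $S$ of $k$-variate copulas, some model of larger dimension obeys the bounds and has a stationary solution exactly when the
copula of its first $k$ components lies in $S$. The dimension does not depend on $S$.
\end{enumerate}

Several earlier ideas are relevant to the main result. That stability can depend on the law of the noise is known for threshold AR-ARCH models
\citep{CP} and for queueing networks \citep{DHV}. Embedding a computation in a piecewise linear or stochastic system is the standard way to prove that
stability is undecidable \citep{BBKT,G02}. The closest work of this type is \citet{BK}, on Hawkes processes with inhibition driven by independent
Poisson measures. Storing an infinite program in one real coefficient, through a Cantor expansion, is due to \citet{SS}.
The example of a rational parameter, and the role of $F_\sigma$ sets in statistical testing, go back to \citet{C73} and \citet{DP}.
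Our question differs from those of the undecidability papers. The coefficients are fixed, the noise law varies, and we ask for an exact description
of the possible stability regions. We are not aware of an earlier result of this kind for a time series model.
The difficulty is that the process has to measure its own copula to arbitrary precision, from any initial state, using components that are
themselves noisy and coupled in an unknown way.

Section \ref{sec:model} defines the model and Section \ref{sec:results} states the results. Section \ref{sec:construction} describes the construction
behind the main theorem, and Section \ref{sec:discussion} discusses its scope. All proofs are in the appendix.

\section{Model Assumptions}
\label{sec:model}

Let $\cC_p$ be the set of $p$-variate copulas with the supremum distance. It is compact, and its topology is that of weak convergence.
For $C\in\cC_p$ and $k\le p$, let $C^{(k)}\in\cC_k$ be the copula of the first $k$ components.
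Given independent vectors $(U_{1,l},\dots,U_{p,l})$, $l\ge1$, with law $C$, put
\[
N_i(\lambda)=\max\Bigl\{n\ge0:\ -\sum_{l=1}^n\log U_{i,l}\le\lambda\Bigr\},\qquad i=1,\dots,p .
\]
Each $N_i$ is a unit rate Poisson process. Let $\bN_t$, $t\ge 0$, be independent copies of $(N_1,\dots,N_p)$, independent of the initial value $\bnu_0$.
The log-linear model is
\begin{equation}
Y_{i,t}=N_{i,t}(e^{\nu_{i,t}}),\qquad \bZ_t=\log(\bY_t+\mathbf 1_p),\qquad \bnu_{t+1}=\bd+\bA\bnu_t+\bB\bZ_t ,
\label{model}
\end{equation}
with $\bd\in\R^p$ and real $p\times p$ matrices $\bA$, $\bB$. We say that \eqref{model} \emph{has a stationary solution} if the Markov chain
$\{\bnu_t\}$ has an invariant probability. No moment condition is imposed. Our object of study is
\[
\cS(\bd,\bA,\bB)=\{C\in\cC_p:\ \text{\eqref{model} has a stationary solution under }C\}.
\]

Write $x^+=\max(x,0)$, componentwise for vectors, and $\bZ_t=\bnu_t^++\beps_t$. The error $\beps_t$ is of order one, and a component of it is
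very small when the corresponding log-intensity is far from zero.

\begin{Lemma}\rm
\label{lem:poisson}
Let $Y$ be Poisson with mean $e^\nu$ and $\varepsilon=\log(Y+1)-\nu^+$. Then $\E e^{|\varepsilon|}\le1+4e^{-|\nu|/2}$, and
$\sup_\nu\E e^{r|\varepsilon|}<\infty$ for every $r>0$.
\end{Lemma}

\section{Stationarity}
\label{sec:results}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Let $\alpha,\beta,\gamma\ge0$ satisfy
$|\alpha-\gamma|\le\beta\le\alpha+\gamma$, as the norms of $\bA$, $\bB$ and $\bA+\bB$ always do. Let $\cM(\alpha,\beta,\gamma)$ be the class of all
$(\bd,\bA,\bB)$, in any dimension, with
\[
\|\bA\|\le\alpha,\qquad\|\bB\|\le\beta,\qquad\|\bA+\bB\|\le\gamma .
\]
Define
\begin{equation}
\kappa=\frac{\bar\beta+\sqrt{2\alpha^2+2\gamma^2-\bar\beta^2}}2,\qquad \bar\beta=\min\Bigl(\beta,\sqrt{\alpha^2+\gamma^2}\Bigr).
\label{kappa}
\end{equation}

\subsection{Conditions on the Norms}

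\begin{Proposition}\rm
\label{prop:norm}
\begin{enumerate}
\item If $\kappa<1$, every model in $\cM(\alpha,\beta,\gamma)$ has a stationary solution under every copula. Every stationary solution satisfies
$\E e^{r\|\bnu_t\|}<\infty$ and $\E\|\bY_t\|^r<\infty$ for all $r>0$.
\item If $\kappa\ge1$, the class $\cM(\alpha,\beta,\gamma)$ contains a bivariate model with no stationary solution under any copula.
\end{enumerate}
\end{Proposition}

We always have $\kappa\le\alpha+\beta$. For $\alpha=\beta=\gamma$, the condition $\alpha+\beta<1$ requires $\alpha<1/2$, whereas the exact threshold is
$\alpha<\sqrt3-1\approx0.732$. For example, the proposition applies when $\bA$ and $\bB$ are $0.7$ times the rotations by $\pm\pi/3$, although
$\rho(|\bA|+|\bB|)>1.9$. The condition of \citet{DT}, on the other hand, covers triangular matrices of large norm, so neither condition contains the other.

An instance of the second part is
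\[
\bd=\begin{pmatrix}3\\-3\end{pmatrix},\qquad
\bA=\begin{pmatrix}0.14&-0.51\\-0.14&0.51\end{pmatrix},\qquad
\bB=\begin{pmatrix}0.37&0.37\\-0.37&-0.37\end{pmatrix}.
\]
All of $\|\bA\|$, $\|\bB\|$ and $\|\bA+\bB\|$ are below $3/4$. For $t\ge1$ we have $\bnu_t=(s_t,-s_t)^T$ with
\[
s_{t+1}=3+0.65s_t+0.37|s_t|+0.37(\varepsilon_{1,t}+\varepsilon_{2,t})\ge s_t+3-0.37(|\varepsilon_{1,t}|+|\varepsilon_{2,t}|).
\]
By Lemma \ref{lem:poisson} the last term has conditional mean at most $2.96$ and bounded variance, so $s_t\to\infty$ almost surely.
Hence $\|\bA+\bB\|<1$ does not give a stationary solution, even when $\bA$ and $\bB$ are contractions.

\subsection{Dependence on the Copula}

\begin{Proposition}\rm
\label{prop:fsigma}
For all $(\bd,\bA,\bB)$, the set $\cS(\bd,\bA,\bB)$ is an $F_\sigma$ subset of $\cC_p$.
\end{Proposition}

Beyond the threshold, this is the only restriction on how stationarity depends on the copula of $k$ given components.

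\begin{Theorem}\rm
\label{thm:main}
Let $k\ge2$, and suppose that $\kappa>1$ and $\beta,\gamma>0$. There exist a dimension $p\ge k$, a vector $\bd$, a nilpotent matrix $\bA$ and matrices
$\bB_0,\bB_1$ such that $(\bd,\bA,\bB_0+\theta\bB_1)\in\cM(\alpha,\beta,\gamma)$ for all $\theta\in[0,1]$, and the following holds.
For every $F_\sigma$ set $S\subset\cC_k$ there is $\theta\in[0,1]$ with
\begin{equation}
\cS(\bd,\bA,\bB_0+\theta\bB_1)=\{C\in\cC_p:\ C^{(k)}\in S\}.
\label{realize}
\end{equation}
\end{Theorem}

Nothing is assumed in \eqref{realize} about how the other $p-k$ components are coupled to each other or to the first $k$.
Conversely, if \eqref{realize} holds for some model, then $S$ is $F_\sigma$. This follows from Proposition \ref{prop:fsigma}, since adjoining independent
components is a continuous map from $\cC_k$ to $\cC_p$.

The theorem applies with $\alpha=\beta=\gamma=3/4$. It also applies with $\alpha=0$ and $\beta=\gamma=1+\epsilon$. So for models without feedback,
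$\|\bB\|<1$ gives a stationary solution under every copula, while any bound larger than one allows every $F_\sigma$ set.

\citet{DFST} simulate their model with Gaussian and Clayton copulas. Let $C_\phi$, $\phi\in I$, be either the equicorrelated Gaussian family, with $I=[0,1)$,
or the Clayton family, with $I=[0,\infty)$. In both families $\phi=0$ is independence.

\begin{Corollary}\rm
\label{cor}
Suppose that $\kappa>1$ and $\beta,\gamma>0$. A subset of $I$ has the form $\{\phi:\ C_\phi\in\cS(\bd,\bA,\bB)\}$ for some model in $\cM(\alpha,\beta,\gamma)$
if and only if it is $F_\sigma$.
\end{Corollary}

Thus one model has a stationary solution only for $\phi=0$, another only for $\phi\ne0$, and a third only for rational $\phi$.
By Baire's theorem, no model has one exactly for irrational $\phi$.

\begin{Remark}\rm
Knowing the coefficients and a fixed finite list of continuous dependence measures, such as Kendall's or Spearman's coefficients, is not enough to decide stationarity either.
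The space $\cC_k$ contains simplices of every dimension, so no continuous map from it to $\R^m$ is injective. Hence two copulas $C,\tilde C\in\cC_p$ with
$C^{(k)}\neq\tilde C^{(k)}$ share all the listed values. Now take $S=\{C^{(k)}\}$.
\end{Remark}

\section{Construction of the Models}
\label{sec:construction}

Throughout this section $\kappa>1$ and $\beta,\gamma>0$. The model we build has a slowly varying size $u_t$. When $u_t$ lies in the $j$th of a sequence of long
intervals, the model repeatedly estimates a continuous function $f_j$ of the copula. It grows if the estimate is positive and shrinks if it is negative.
The functions $f_j$ come from the following elementary fact.

\begin{Lemma}\rm
\label{lem:tests}
If $S\subset\cC_k$ is $F_\sigma$, there are continuous functions $f_j:\cC_k\to[-1,1]$, $j\ge1$, with the following properties. If $C\in S$, then $f_j(C)=-1$ for all large $j$.
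If $C\notin S$, then $f_j(C)=f_{j+1}(C)=1$ for infinitely many $j$.
\end{Lemma}

\subsection{Circuits}

A \emph{circuit} of depth $D\ge3$ maps a state $\xi=\xi^0$ to a new state $\xi^D$ of the same dimension through \emph{layers}
\[
\xi^{l}=\sum_j c_{lj}\,\bigl(v_{lj}(\xi^{l-1})\bigr)^+,\qquad l=1,\dots,D,
\]
where the $c_{lj}$ are vectors and the $v_{lj}$ are affine real functions. Each positive part is a \emph{node}, and $v_{lj}(\xi^{l-1})$ is its \emph{argument}.
Since $v=v^+-(-v)^+$, a circuit can compute any expression made of affine maps, minima and maxima.
In addition, $\xi^{D-1}$ has $k$ random coordinates, called the \emph{probe}:
\begin{equation}
z_i=M^{-1}\log\bigl(1+N_i(e^{x_i})\bigr),\qquad i=1,\dots,k.
\label{probe}
\end{equation}
Here $x_1,\dots,x_k$ are designated coordinates of $\xi^{D-2}$, $M\ge1$ is a constant, and $(N_1,\dots,N_k)$ is drawn afresh at each use.
The \emph{noise-free} circuit has $x_i^+/M$ in place of $z_i$. We write $|\xi|$ for the $l^1$ norm of the state.

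\begin{Lemma}\rm
\label{lem:realize}
Consider a circuit whose first output coordinate is not identically zero, and in which $\theta\in[0,1]$ enters only the linear parts of the arguments of one layer,
affinely. There are integers $p,L$ and a constant $c_0\ge1$ such that, for every $M\ge c_0$, there is a $p$-dimensional family
$(\bd,\bA,\bB_0+\theta\bB_1)\in\cM(\alpha,\beta,\gamma)$, with $\bA$ nilpotent, that runs the circuit in the following sense.

A linear function $\xi_t$ of $\bZ_{Lt}$ is updated by the circuit, except that errors are added to the nodes, to the probe, and to the first coordinate of
$\xi_{t+1}$. We call this update \emph{round} $t$. The probe uses the first $k$ components of $\bN$ at a fixed time step of the round.
Let $\delta=c_0/M$ and $\cG_t=\sigma(\bnu_0,\bN_s,\,s\le Lt)$. For all $\theta$ and $C\in\cC_p$:
\begin{enumerate}
\item[(R1)] Every quantity computed in round $t$ is within $e_t$ of its value in the noise-free circuit applied to $\xi_t$, where $e_t\ge0$ is
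$\cG_{t+1}$-measurable and $\E[\exp(e_t/\delta)\mid\cG_t]\le2$.
\item[(R2)] Let $\varrho\ge1$. With conditional probability at least $1-c_0e^{-\varrho}$ given $\cG_t$, every node of round $t$ whose computed argument has modulus at least
$\delta\varrho$ has error at most $e^{-\varrho}$, and so does the probe if layer $D-1$ contains such a node.
\item[(R3)] For all $R,a>0$ there are $\pi_0>0$ and $a'<\infty$, not depending on $\theta$ or $C$, such that
$\Prob(\xi_{1,t+1}\ge a,\ |\xi_{t+1}|\le a'\mid\cG_t)\ge\pi_0$ on $\{|\xi_t|\le R\}$.
\item[(R4)] If the circuit started at $\xi_0=0$ satisfies $\limsup_n n^{-1}\sum_{t<n}\Prob(|\xi_t|\le R)>0$ for some $R$, then the model has a stationary solution.
\end{enumerate}
\end{Lemma}

Property (R1) is too crude for estimating the copula to arbitrary precision. For the variables that need such precision we use only the two one-layer operations
\[
[x]_c=(x+c)^+-(x-c)^+-c^++(-c)^+,\qquad \langle G,x\rangle=(G+x)^+-G^+,
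\]
applied componentwise when $x$ is a vector. For $c\ge0$, $[x]_c$ is the projection of $x$ on $[-c,c]$, and $|[x]_c|\le|c|$ for every $c$.
The \emph{gate} $\langle G,x\rangle$ lies between $0$ and $x$. It equals $x$ if $G\ge|x|$ and $0$ if $G\le-|x|$.
When $c$ or $|G|$ is much larger than $|x|$, all arguments are far from zero, so (R2) applies, and moderate errors in $c$ or $G$ cancel exactly.

\subsection{Estimating Functions of the Copula}

Let $x\in\R^{k+3}$ be a vector of \emph{registers}, and let $z$ be the probe \eqref{probe} at $(x_1,\dots,x_k)$. We use the following finite list of
\emph{instructions} $x\leftarrow\Psi_i(x,z)$, numbered $i=0,\dots,J$:
\begin{itemize}
\item \textsf{clear} and \textsf{write}, both of which set all registers to zero;
\item \textsf{sample}, which replaces $(x_1,\dots,x_k)$ by $z$;
\item for all indices $m,m'$, the replacement of $x_m$ by one of $0$, $x_m+1$, $-x_m$, $x_m/2$, $x_m+x_{m'}$.
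\end{itemize}
A \emph{program} is a finite sequence of instructions other than \textsf{write}.

\begin{Lemma}\rm
\label{lem:program}
Let $M$ be a power of two, $j\ge1$, and $f_j:\cC_k\to\R$ continuous. There are a program $W_j$ and constants $b_j,\eta_j>0$ such that, when the probe has any copula
$C\in\cC_k$, the following holds with probability at least $1-1/j$. Every execution of $W_j$ that starts within $\eta_j$ of zero, and in which each probe argument and each
result of an instruction is altered by at most $\eta_j$, keeps the registers in $[-b_j,b_j]$ and ends with $|x_1-jf_j(C)|\le j/2$.
\end{Lemma}

\subsection{The Circuit and the Choice of $\theta$}

An infinite sequence of instructions $i_0,i_1,\dots$ is stored in $\theta=\theta_0$, where
\[
\theta_n=\sum_{m\ge0}2i_{n+m}(2J+1)^{-m-1}\in[0,1].
\]
The intervals $I_i=[2i,2i+1]/(2J+1)$ are disjoint and $\theta_n\in I_{i_n}$. Choose continuous piecewise linear functions $\Phi,G_0,\dots,G_J$ with
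$\Phi(y)=(2J+1)y-2i$ on $I_i$, $G_i=4$ on $I_i$, and $G_i=-4$ on the other intervals. Then $\Phi(\theta_n)=\theta_{n+1}$.
Each of these functions has the form $a+a'y+\sum_m a_m(y-y_m)^+$. We extend it to two variables as $aw+a'y+\sum_ma_m(y-y_mw)^+$, so that
$\Phi(vy,v)=v\Phi(y)$ and $G_i(vy,v)=vG_i(y)$ for $v\ge0$. Fix $K\ge10$ so large that $(y,w)\mapsto K^{-1}(\Phi(y,w),w)$ is $\frac12$-Lipschitz in the maximum norm.

The state is $\xi=(g,h,r,y,w,x,y',w',x',\mu)$, where $x,x'\in\R^{k+3}$ and the other entries are real. With old values on all right-hand sides, the update is
\begin{align}
g&\leftarrow g-[h]_1,\qquad h\leftarrow h+[g]_1+\tfrac12[\mu]_{\min\{1,(-g)^+,h^+\}},\label{clock}\\
r&\leftarrow\min\{(Kr-g)^+,4Kh^+\},\qquad s:=\bigl(\min\{r-h,\,3Kh-r\}\bigr)^+,\label{trigger}\\
(y',w')&\leftarrow\bigl[K^{-1}(\Phi(y,w),w)+s\,(\theta,1)\bigr]_{4Kh^+},\qquad (y,w)\leftarrow(y',w'),\label{reader}\\
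x'&\leftarrow\sum_{i=0}^J\bigl\langle G_i(y,w),\Psi_i(\bar x,z)\bigr\rangle,\qquad x\leftarrow[\bar x']_{w'},\label{registers}\\
\mu&\leftarrow[\bar\mu]_{-g/2}+\bigl\langle G_{\textsf{write}}(y,w)+g,\ \bar x_1-\bar\mu\bigr\rangle.\label{output}
\end{align}
The first $D-1$ layers compute \eqref{clock}--\eqref{reader} and the $G_i(y,w)$, and keep the old $g,w,w'$. Each of these layers passes on $x,x',\mu$ in the form
$[x]_w$, $[x']_{w'}$, $[\mu]_{-g/2}$, and bars denote the values after layer $D-1$. The probe is taken at the first $k$ registers of $x$ after layer $D-2$.
The last layer evaluates \eqref{registers} and \eqref{output} as written and passes on the rest.

The variables have the following roles. The point $(g,h)$ circles the origin slowly, at $l^1$ distance
\[
u_t=|g_t|+|h_t| .
\]
The sign of $\mu$ in the second quadrant decides whether this distance grows or shrinks. On entering that quadrant, $r$ grows geometrically and produces a short pulse $s$
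of size comparable to $u_t$. The pulse loads $\theta$ into $(y,w)$, which then reads about $\log_Ku_t$ instructions before it fades. These are executed on $x$, and
\textsf{write} copies the result to $\mu$. The pulse may be split between two consecutive rounds. For this reason there are two copies of $(y,w,x)$, active in alternate rounds.
Each is loaded only once, and at least one of them receives a large load.

Let $M$ be a large power of two, as required in Lemma \ref{lem:key} below, and take the family of models given by Lemma \ref{lem:realize}. This family does not depend on $S$.
Given $S$, take $f_j$ and $W_j,b_j,\eta_j$ from Lemmas \ref{lem:tests} and \ref{lem:program}. Set $n_0=0$, write $U_j=K^{2n_j}$, and choose $n_1,n_2,\dots$ successively so large that,
for $j\ge1$,
\begin{gather}
n_j\ge4n_{j-1}+\mathrm{length}(W_j)+2,\qquad n_j\ge1000\,b_j,\qquad K^{-n_j}\le\eta_j,\label{spacing}\\
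U_{j+1}\ge8a'_j+64j/\pi_j .\label{long}
\end{gather}
Here $\pi_j,a'_j$ are the constants of (R3) for $R=j$ and $a=4U_j$. They do not depend on $\theta$, so the definition is not circular.
Put \textsf{write} at each position $n_j$, $j\ge1$, put $W_j$ immediately before it, and put \textsf{clear} everywhere else. This defines $\theta$.

\begin{Lemma}\rm
\label{lem:key}
The following holds if $M$ exceeds a constant depending only on the circuit and $c_0$. Let $\tau_0$ be a finite stopping time with $u:=u_{\tau_0}\in[U_j,U_{j+1})$, and suppose that
$f_j(C^{(k)})=f_{j+1}(C^{(k)})=\chi\in\{-1,1\}$. Let $\tau$ be the smaller of $\tau_0+\lceil200u\rceil$ and the first $t>\tau_0$ with $u_t\notin(u/2,3u)$.
Then, conditionally on $\cG_{\tau_0}$ and uniformly in $\xi_{\tau_0}$, as $j\to\infty$:
\begin{enumerate}
\item $\Prob(u_\tau\le u/2)\to1$ if $\chi=-1$, and $\Prob(u_\tau\ge3u)\to1$ if $\chi=1$;
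\item $\Prob(u_\tau<u/4)=O(u^{-2})$ and $\E(u_\tau-3u)^+=O(\log u)$.
\end{enumerate}
\end{Lemma}

Theorem \ref{thm:main} follows from this lemma. If $C^{(k)}\in S$, the size drifts downwards at all large levels. If $C^{(k)}\notin S$, it drifts upwards on infinitely many intervals,
and by \eqref{long} these take too long to cross for the process to be stationary.

\section{Discussion}
\label{sec:discussion}

In the linear model the conditional means obey a linear recursion, and the optimal condition of \citet{DT} does not involve the copula. The log-linear model has no analogue of that result.
Copula-free sufficient conditions may still be improved by using more than the three norms, but no such condition can also be necessary in all dimensions.
This bears on quasi-likelihood inference, which estimates $(\bd,\bA,\bB)$ under a working assumption of independence. Outside the region covered by copula-free conditions,
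stationarity under independence neither implies nor follows from stationarity under the true copula.

Our results concern existence. We make no claim about uniqueness or mixing rates, nor about moments in Theorem \ref{thm:main}. The models of that theorem are artificial: their dimension
is large, and they use the exact value of $\theta$. We leave open the smallest dimension in which stationarity can depend on the copula, and which sets of copulas occur when $\kappa=1$.

\clearpage
\renewcommand{\theequation}{A-\arabic{equation}}
\renewcommand{\theLemma}{A-\arabic{Lemma}}
\renewcommand{\thesubsection}{A-\arabic{subsection}}
\setcounter{equation}{0}
\setcounter{Lemma}{0}
\setcounter{subsection}{0}
\section*{Appendix}

We begin with a version of the Krylov--Bogoliubov argument; compare \citet[Ch.~12]{MT}.

\begin{Lemma}\rm
\label{lem:feller}
Let $P_n,P$ be Markov kernels and $\pi_n$ probabilities on $\R^p$. Suppose that, for every continuous $f$ with compact support, $\pi_nP_nf-\pi_nf\to0$ and
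$P_nf(x_n)\to Pf(x)$ whenever $x_n\to x$. If $\pi_n(F)\ge c>0$ for a compact set $F$ and all $n$, then $P$ has an invariant probability that gives $F$ mass at least $c$.
\end{Lemma}

\noindent\emph{Proof.} Pass to a subsequence with vague limit $\pi$. Then $c\le\pi(F)\le\pi(\R^p)\le1$. The hypothesis makes $Pf$ continuous and $P_nf\to Pf$ locally uniformly.
For continuous compactly supported $f\ge0$ and $0\le\psi\le1$, we get $\pi(\psi Pf)=\lim\pi_n(\psi P_nf)\le\lim\pi_nf=\pi f$. Hence $\pi P\le\pi$.
The two measures have the same finite mass, so they are equal. It remains to normalize $\pi$. \hfill$\Box$

\medskip
Taking for $\pi_n$ the time averages of the laws of a Feller chain $\{X_t\}$, we see that it has an invariant probability if
$\limsup_nn^{-1}\sum_{t<n}\Prob(X_t\in F)>0$ for some compact $F$.

Let $P_C$ be the kernel of \eqref{model}. If $C_n\to C$ and $\bnu^n\to\bnu$, the waiting time vectors can be realized so that each converges almost surely.
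With probability one the limiting process $N_i$ has no arrival exactly at $e^{\nu_i}$, so the counts eventually coincide. Therefore
\begin{equation}
P_{C_n}f(\bnu^n)\to P_Cf(\bnu)\quad\text{for bounded continuous }f .
\label{feller}
\end{equation}
In particular $\{\bnu_t\}$ is a Feller chain.

\subsection{Proof of Lemma \ref{lem:poisson}}

Put $\lambda=e^\nu$. If $\nu\le0$, then $e^{|\varepsilon|}=1+Y$ and both claims are clear. Let $\lambda>1$. For an integer $r\ge1$,
\[
\E(1+Y)^{-r}\le r!\,\E\frac1{(Y+1)\cdots(Y+r)}\le r!\,\lambda^{-r},
\]
and $\E(1+Y)^r$ is a polynomial of degree $r$ in $\lambda$. As $e^{|\varepsilon|}$ is the larger of $(1+Y)/\lambda$ and its reciprocal, the second claim follows.
Next, $e^{|\varepsilon|}-1\le|1+Y-\lambda|\,\{\lambda^{-1}+(1+Y)^{-1}\}$ and $\E(1+Y-\lambda)^2\le2\lambda$. The Cauchy--Schwarz inequality gives
$\E e^{|\varepsilon|}-1\le(\sqrt2+2)\lambda^{-1/2}$.

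\subsection{Proof of Proposition \ref{prop:norm}}
\label{app:norm}

Write $\bnu^+=\Delta\bnu$, where $\Delta$ is diagonal with entries in $\{0,1\}$. For a unit vector $\mathbf y$ put $\ba=\bA^T\mathbf y$, $\bb=\bB^T\mathbf y$ and $\bc=\ba+\bb$. Then
\[
(\bA+\bB\Delta)^T\mathbf y=\tfrac12(\ba+\bc)+\tfrac12(2\Delta-\mathbf I)\bb .
\]
The matrix $2\Delta-\mathbf I$ is orthogonal, and $\|\ba+\bc\|^2\le2\alpha^2+2\gamma^2-\|\bb\|^2$ by the parallelogram law.
The function $b\mapsto b+(2\alpha^2+2\gamma^2-b^2)^{1/2}$ increases up to $b=(\alpha^2+\gamma^2)^{1/2}$ and then decreases. Hence $\|\bA\bnu+\bB\bnu^+\|\le\kappa\|\bnu\|$, and
\[
\|\bnu_t\|\le\kappa^t\|\bnu_0\|+\sum_{i<t}\kappa^i\bigl(\|\bd\|+\beta\|\beps_{t-1-i}\|\bigr).
\]
Let $\kappa<1$. By convexity and Lemma \ref{lem:poisson}, each exponential moment of the sum is bounded in $t$, whatever the copula. So the chain is tight and has an invariant probability.
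Under any invariant probability, Fatou's lemma gives $\E e^{r\|\bnu_t\|}<\infty$. The moments of $\bY_t$ are then finite because Poisson moments are polynomials in the mean.

For the second part, choose $\ba,\bc\in\R^2$ with $\|\ba\|=\alpha$, $\|\bc\|=\gamma$ and $\|\bb\|=\bar\beta$, where $\bb=\bc-\ba$. Let $\mathbf m$ be a point farthest from the origin
on the circle with diameter $[\ba,\bc]$. Then $\|\mathbf m\|=(\|\ba+\bc\|+\|\bb\|)/2=\kappa$. The vectors $\mathbf m-\ba$ and $\mathbf m-\bc$ are orthogonal, so in suitable orthonormal
coordinates $\mathbf m=(c_1,a_2)^T$ with $c_1\ge0\ge a_2$. We use these coordinates. For any unit vector $\bq$ with $q_1\ge0\ge q_2$, the matrices $\bq\ba^T$ and $\bq\bb^T$ obey the three norm bounds, and
\begin{equation}
\varphi(s):=\ba^T(s\bq)+\bb^T(s\bq)^+=\begin{cases}(\mathbf m^T\bq)\,s,&s\ge0,\\ (\ba+\bc-\mathbf m)^T\bq\;s,&s<0.\end{cases}
\label{cell}
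\end{equation}

Let $\kappa\ge1$. If $\min(\alpha,\gamma)\ge1$, take $\bA=\mathbf I_2$, $\bB=\mathbf 0$ and $\bd\ne\mathbf0$. Otherwise take $\bq=\mathbf m/\kappa$, $\bA=\bq\ba^T$, $\bB=\bq\bb^T$ and
$\bd=(1+8\beta)\bq$. The slope of $\varphi$ is $\kappa\ge1$ for $s\ge0$. For $s<0$ it is at most $\|\ba+\bc\|-\kappa=(\|\ba+\bc\|-\|\bb\|)/2\le\min(\alpha,\gamma)<1$.
Thus $\varphi(s)\ge s$. For $t\ge1$ we have $\bnu_t=s_t\bq$ and $s_{t+1}\ge s_t+1+8\beta-\beta\|\beps_t\|$. The conditional mean of $\|\beps_t\|$ is at most $8$ and its conditional variance is bounded.
By the law of large numbers for martingales, $s_t\to\infty$ almost surely from every initial state.

\subsection{Proof of Proposition \ref{prop:fsigma}}

Let $F_m$ be the set of copulas $C$ for which $P_C$ has an invariant probability giving mass at least $1/2$ to $\{\|\bnu\|\le m\}$.
By \eqref{feller} and Lemma \ref{lem:feller}, $F_m$ is closed. Clearly $\cS(\bd,\bA,\bB)=\bigcup_mF_m$.

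\subsection{Proof of Lemma \ref{lem:tests}}

Write $S=\bigcup_mF_m$ with $F_m$ closed and increasing. Let $d_m(C)\in[0,1]$ be the distance from $C$ to $F_m$, with $d_m=1$ if $F_m$ is empty.
Let $\psi:\R\to[-1,1]$ be continuous, equal to $1$ on $[1,2]$ and to $-1$ outside $(1/2,4)$. List the functions $\psi(2^ld_m)$, $m\ge1$, $l\ge0$, writing each twice in succession.
If $C\in S$, then $d_m(C)>0$ for only finitely many $m$, and for each of them at most three values of $l$ give a value other than $-1$.
If $C\notin S$, then for every $m$ some $l$ gives the value $1$.

\subsection{Proof of Lemma \ref{lem:realize}}

\emph{Amplification.} Take $\ba,\bb,\mathbf m$ from Section \ref{app:norm}. Since $\kappa>1$, there is a unit vector $\bq$ with $q_1>0>q_2$ and $\kappa_0:=\mathbf m^T\bq>1$.
A \emph{chain} consists of $n\ge2$ pairs of coordinates of the model. The first pair receives the log-intensity $s_1\bq$ for some input $s_1\ge0$. Each pair feeds the next through the blocks
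$\bq\ba^T$ of $\bA$ and $\bq\bb^T$ of $\bB$. By \eqref{cell}, the log-intensities of the pairs at successive times are $s_i\bq$, with $s_{i+1}=\varphi(s_i)+\bb^T\beps^{(i)}$,
where $\beps^{(i)}$ is the Poisson error of pair $i$. The \emph{output} of the chain is the first $Z$-coordinate of the last pair, divided by $q_1\kappa_0^{n-1}$.
Since $\varphi$ is Lipschitz and $\varphi(s)=\kappa_0s$ for $s\ge0$, the output differs from $s_1$ by at most a constant times the sum of the absolute Poisson errors in the chain.

\medskip\noindent
\emph{One layer.} Layer $l$ occupies $n+1$ groups of coordinates, used at successive times. For each node, with argument $v$, group $0$ has two coordinates with log-intensities $Mv$ and $-Mv$.
In layer $D-1$ it also has $k$ coordinates with log-intensities $x_1,\dots,x_k$, and we number these $1,\dots,k$ in the model. Let $\Sigma$ be the sum of all $Z$-coordinates of group $0$,
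and let $\omega>0$. Groups $1,\dots,n$ hold one chain with input $\omega(Z_i+\Sigma)$ for each coordinate $i$ of group $0$, and one more chain with input $\omega\Sigma$.
The difference of the two outputs, divided by $\omega$, is an approximation $\tilde Z_i$ of $Z_i$. The computed value of a node is $\tilde Z_i/M$, where $i$ is the coordinate with log-intensity $Mv$.
The computed probe is $\tilde Z_i/M$, $i\le k$.

In this way $\xi^l$ is a linear function of the $Z$-coordinates of group $n$. It feeds group $0$ of the next layer through $\bd$ and $\bB$, and layer $D$ feeds layer $1$. So $L=D(n+1)$.
Finally, write the first coordinate of $\xi^D$ as $M^{-1}\sum_i\zeta_iZ_i$ and put $\zeta=\sum_i|\zeta_i|>0$. We add to the last group one coordinate $Z^\circ$ with log-intensity zero,
and add $3\zeta Z^\circ/M$ to the first coordinate of $\xi^D$.

\medskip\noindent
\emph{Norms.} The $L$ groups feed each other cyclically, so each of $\|\bA\|$, $\|\bB\|$, $\|\bA+\bB\|$ is the largest norm of a block linking two successive groups.
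The blocks inside the chains obey the bounds. In all other links the block of $\bA$ is zero, so $\bA$ is nilpotent, and we need the block of $\bB$ to have norm at most $\min(\beta,\gamma)$.
For the link from group $0$ to group $1$, this holds when $\omega$ is small. For the link leaving group $n$, the factors $M$ and $M^{-1}$ cancel, except in the probe rows, where $M^{-1}$ remains.
This block therefore has norm $O(\omega^{-1}\kappa_0^{-n})$, uniformly in $M\ge1$ and $\theta$, and we fix $n$ large. The parameter $\theta$ enters only $\bB$, and does so affinely.
The numbers $\omega,n,p,L$ do not depend on $M$.

\medskip\noindent
\emph{Proof of (R1).} Each of the $p$ coordinates is used once in a round. The noise-free layers are Lipschitz, uniformly in $M$ and $\theta$. So we may take
$e_t=cM^{-1}\sum_{i=1}^p|\varepsilon_i|$, where the $\varepsilon_i$ are the corresponding Poisson errors and $c$ is a constant. If $c_0\ge3pc$, Jensen's inequality and Lemma \ref{lem:poisson}
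give $\E[\exp(e_t/\delta)\mid\cG_t]\le5^{1/3}<2$.

\medskip\noindent
\emph{Proof of (R2).} Call a coordinate large if its log-intensity has modulus at least $6\varrho$. By Lemma \ref{lem:poisson} and Markov's inequality, with conditional probability at least
$1-4pe^{-\varrho}$ every large coordinate of the round has $|\varepsilon_i|\le e^{-2\varrho}$. Suppose this holds and a node has $|v|\ge\delta\varrho$. If $c_0\ge6$, its two coordinates are large,
and $\Sigma\ge c_0\varrho-1$ in its layer. For $c_0$ large enough, induction along each chain of that layer shows that all its coordinates are large, because $\kappa_0>1$ and $q_1q_2\ne0$.
Hence $|\tilde Z_i-Z_i|\le c'e^{-2\varrho}$ for all $i$ in group $0$, with a constant $c'$. Division by $M\ge c_0\ge c'+1$ gives the claim.

\medskip\noindent
\emph{Proof of (R3).} On $\{|\xi_t|\le R\}$, with conditional probability at least $1/2$, all intensities in the last group are below a constant $\lambda$ that does not depend on $\theta$ or $C$.
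Given such intensities, the probability that $Z^\circ=\log m$ and all other $Z$-coordinates of the group are at most $2\log m$ is at least
\[
\frac{e^{-1}}{(m-1)!}-p\,\frac{\lambda^{m^2}}{(m^2)!},
\]
which is positive for large integers $m$. On this event $\xi_{1,t+1}\ge\zeta M^{-1}\log m$, and $|\xi_{t+1}|$ is bounded. Take $m$ large.

\medskip\noindent
\emph{Proof of (R4).} The log-intensity of a group at one time is a function of that of the preceding group, and of $\bN$, at the preceding time.
So group $0$ of layer $1$, observed every $L$ steps, is a Feller chain in its own right. Its state is an affine function of $\xi_t$, and by Lemma \ref{lem:feller} it has an invariant probability.
Transport this probability around the cycle to obtain a law for every group, and start the model from any law with these marginals. The marginals then stay the same at all times.
Hence $\{\bnu_t\}$ is tight, and Lemma \ref{lem:feller} applies again.

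\subsection{Proof of Lemma \ref{lem:program}}

With one register as scratch space, programs can set a register to any dyadic rational, multiply it by one, or add a dyadic multiple of one register to another.
In particular they can remove the factor $M^{-1}$ from \eqref{probe}. Two further registers are available for running sums.

The probe at $x$ returns the zero vector with probability
\[
Q_x(C)=C\bigl(\exp(-e^{x_1}),\dots,\exp(-e^{x_k})\bigr).
\]
The functions $Q_x$ with dyadic $x$ are continuous and separate the points of $\cC_k$. By the Stone--Weierstrass theorem, $f_j$ is uniformly within $1/12$ of a polynomial in them with dyadic coefficients.

To estimate a monomial $Q_{x^1}\cdots Q_{x^m}$, probe at $x^1,\dots,x^m$ and let $T$ be the sum of all the values $Mz_i$ obtained. Then $\Prob(T=0)$ equals the monomial, and $T\ge\log2>1/2$ if $T\ne0$.
Thus $(1-2T)^+$ is the indicator of $\{T=0\}$. Now probe at $x_1=R(1-2T)$, where $R$ is a power of two. By Lemma \ref{lem:poisson}, $Mz_1/R$ converges to this indicator in $L^2$ as $R\to\infty$,
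uniformly in $C$. Combining the monomials, we obtain an estimator of $f_j(C)$ with bias at most $1/6$ and uniformly bounded variance.
Average a large power of two of independent repetitions, multiply by $j$, and move the result to $x_1$. By Chebyshev's inequality we obtain a program $W_j$ whose exact execution from zero ends with
$|x_1-jf_j(C)|\le j/4$, except with probability $1/(3j)$.

By Lemma \ref{lem:poisson} the registers have expected modulus bounded uniformly in $C$. Choose $b_j$ so that they stay in $[1-b_j,b_j-1]$, except with probability $1/(3j)$.
Let $\eta\le1/4$. Given the past, a Poisson process probed at such a value $x$ has an arrival in $[e^{x-\eta},e^{x+\eta}]$ with probability at most $2\eta e^{b_j}$.
Choose $\eta$ so that this happens at no probe, except with probability $1/(3j)$. Outside the three exceptional events, and for $\eta_j$ small enough, induction over the instructions shows that
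every altered execution sees the same counts as the exact one and stays within $\eta$ of it.

\subsection{Proof of Lemma \ref{lem:key}}

Condition on $\cG_{\tau_0}$ and take $\tau_0=0$. Put
\[
T=\lceil200u\rceil,\qquad\Lambda=\log_Ku,\qquad\ell=5\delta\log u .
\]
The constants in $O(\cdot)$ depend only on the circuit and $c_0$. We fix $\delta$ so small that each of the finitely many terms $O(\ell)$ below is less than $\Lambda/1000$,
and each term $O(\delta u)$ is less than $u/1000$. We then take $j$, and hence $u$, large.

Let $\mathcal E$ be the event that the conclusion of (R2), with $\varrho=3\log u$, holds in all rounds $t<T$, and that
\begin{equation}
e_t+\dots+e_{t+n-1}\le\delta n+\ell\qquad\text{for all }t<T,\ n\ge1 .
\label{window}
\end{equation}
By (R1), a given inequality in \eqref{window} fails with probability at most $(2/e)^nu^{-5}$. Hence $\Prob(\mathcal E^c)=O(u^{-2})$.
On $\mathcal E$ we have $e_t\le2\ell$, and every node whose argument has modulus at least $\ell$ has error at most $u^{-3}$.
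By \eqref{clock},
\begin{equation}
|u_{t+1}-u_t|\le3+2e_t .
\label{speed}
\end{equation}
Since $\E\max_{t<T}e_t=O(\log u)$, the second assertion follows. For the first, we work on $\mathcal E$ and consider only rounds before $\tau$.

\medskip\noindent
\emph{Step 1: the motion of $(g,h)$.} Divide time into \emph{passages} of types I, II, III, IV, in cyclic order. They end, respectively, when $g\le0$, $h\le0$, $g\ge0$ and $h\ge0$.
The first passage has the type of a closed quadrant containing $(g_0,h_0)$.

In each passage one coordinate is heading to zero. While it has modulus at least one, \eqref{clock} moves the other coordinate away from zero with speed at least $1/2$.
By \eqref{window}, the latter has modulus at least one after $O(\ell)$ rounds and stays so. From then on the former approaches zero with speed at least $1/2$, up to the errors in \eqref{window}.
Once its modulus is below one, the other has modulus at least $u/3$, and the passage ends within $O(\ell)$ rounds.
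Thus a passage lasts at most $7u$ rounds. In all but $O(\ell)$ of them, $(g,h)$ lies in the corresponding quadrant with $|g|,|h|\ge1$.

It follows that $u_t$ changes by only $O(\delta u)$ during a passage of type I, III or IV. In type II, the noise-free increments of $h$ and $u_t$ are $-1+[\mu]_1/2$ and $[\mu]_1/2$.
So, up to $O(\delta u)$, $u_t$ stays between $2/3$ and $2$ times its value at the start of that passage.

Call a passage of type II \emph{regular} if it comes after a passage of type IV. Only the first passage of type II can fail to be regular.
We shall prove that, with probability tending to one, in each of the first four regular passages
\begin{equation}
[\mu_t]_1=\chi\quad\text{in all but the first }O(\log u)\text{ rounds}.
\label{claim}
\end{equation}
Then, up to $O(\delta u)$, such a passage takes $u_t$ monotonically to twice its value if $\chi=1$, and to $2/3$ of its value if $\chi=-1$.
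For $\chi=-1$, the level $3u$ is not reached and the level $u/2$ is, since $2(2/3)^4<1/2$. For $\chi=1$, the level $u/2$ is not reached and the level $3u$ is, since $(2/3)2^3>3$.
At most $20$ passages are needed, and they end before time $T$. So it remains to prove \eqref{claim} for one regular passage.

\medskip\noindent
\emph{Step 2: the pulse.} At the start of the preceding passage of type I we have $h=O(\ell)$. By \eqref{trigger} and \eqref{reader}, two rounds later $r,y,w,y',w'$ are all $O(\ell)$,
whatever their earlier values. Let $t_0$ be the first subsequent round with $g<2K\ell$. Until then $(Kr-g)^+=0$, so the new values of $r$ satisfy $|r|\le2\ell$.
Let $t_1$ be the first round after $t_0$ with $r\ge h$. It is a stopping time.

From $|r_{t+1}|\le K|r_t|+|g_t|+2\ell$ we get $|r_{t_0+n}|=O(\ell K^n)$. As $h\ge u/3$ while $|g|=O(\log u)$, this gives $t_1-t_0\ge\Lambda-O(\log\log u)$.
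On the other hand, $-g\ge(2K+4)\ell$ from $O(\ell)$ rounds after $t_0$ onwards, and $r\ge-2\ell$. Then $r$ becomes at least $2\ell$, and is multiplied by at least $K$ in each round until it exceeds $h$.
So $t_1-t_0=O(\log u)$. Since $g$ decreases at unit speed, up to the errors in \eqref{window},
\begin{equation}
g_t\le-\Lambda/2\quad\text{from round }t_1\text{ to the end of the passage of type II}.
\label{margin}
\end{equation}

Before $t_1$ we have $s_t\le(r_t-h_t)^+=O(\ell)$. Next, $h_{t_1}\le r_{t_1}\le Kh_{t_1}+O(\log u)$. If $r_{t_1}\ge2h_{t_1}$, then $s_{t_1}\ge h_{t_1}$.
Otherwise $r_{t_1+1}$ lies within $O(\log u)$ of $[Kh_{t_1},2Kh_{t_1}]$, and $s_{t_1+1}\ge h_{t_1}$. Thus
\begin{equation}
u/3\le\max(s_{t_1},s_{t_1+1})\le5Ku .
\label{pulse}
\end{equation}
By induction, using \eqref{margin}, $r_t\ge4Kh_t-O(\ell)$ from round $t_1+2$ to the end of the passage. In those rounds $s_t=O(\ell)$ again.

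\medskip\noindent
\emph{Step 3: reading $\theta$.} For $i\in\{0,1\}$ and $n\ge0$, say that \emph{copy $i$ reads position $n$} in round $t_1+i+2+2n$, and put $v=K^{-n}s_{t_1+i}$. In that round
\begin{equation}
(y,w)=v(\theta_n,1)+O(\ell),\qquad G_m(y,w)=\begin{cases}4v+O(\ell),&m=i_n,\\-4v+O(\ell),&m\ne i_n,\end{cases}
\label{reading}
\end{equation}
and $w'=v+O(\ell)$ in the round before. Indeed, along rounds of one parity, \eqref{reader} applies a $\frac12$-Lipschitz map that sends $v(\theta_n,1)$ to $K^{-1}v(\theta_{n+1},1)$.
The added terms are $O(\ell)$, apart from the single load in round $t_1+i$. The projection is $1$-Lipschitz. It fixes the exact values during the $O(\log u)$ rounds in which $v\ge1$,
because $s\le3Kh/2$ at the load, and moves them by at most one afterwards. So the error stays $O(\ell)$.

\medskip\noindent
\emph{Step 4: executing the programs.} Let $j'\in\{j,j+1\}$, and suppose that a copy reads position $n_{j'}$ with $v\ge\Lambda/40$. By \eqref{pulse}, $n_{j'}\le2\Lambda$. Hence by \eqref{spacing},
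\[
b_{j'}\le\Lambda/500,\qquad u^{-2}\le\eta_{j'} .
\]
At all earlier positions $v$ is larger still. At each of them $\bar x$ and $z$ have entries of modulus at most $v+O(\ell)$, because of the operation $[x]_w$.
So every entry of $\Psi_m(\bar x,z)$ has modulus at most $2v+O(\ell)$. By \eqref{reading}, all arguments of the gates in \eqref{registers} have modulus at least $\ell$, and only the gate of the current instruction is open.
The new $x'$ is therefore $\Psi_{i_n}(\bar x,z)+O(u^{-3})$. In particular, the \textsf{clear} preceding $W_{j'}$ leaves registers of size $O(u^{-3})$, whatever they held before.

As long as the registers lie in $[-b_{j'},b_{j'}]$, all arguments in $[x']_{w'}$ and $[x]_w$ have modulus at least $\ell$. These operations then change the registers by $O(u^{-3})$,
and the probe has error at most $u^{-3}$. Suppose that the event of Lemma \ref{lem:program} occurs for the Poisson processes of the rounds in which this copy reads $W_{j'}$.
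By induction over the instructions, the copy performs an execution of $W_{j'}$ with alterations at most $\eta_{j'}$. When it reads position $n_{j'}$, we thus have
\begin{equation}
\chi x_1\ge j/2,\qquad|x_1|\le\Lambda/500 .
\label{answer}
\end{equation}

The rounds concerned come at fixed delays after the stopping time $t_1$. Given $\cG_{t_1}$, their probes therefore use independent processes with copula $C^{(k)}$.
For the two copies and the two values of $j'$, the events of Lemma \ref{lem:program} all occur, except with probability at most $4/j$.
By (R1) and Markov's inequality, the errors $e_t$ of the four rounds in which $n_j$ and $n_{j+1}$ are read sum to at most $j/4$, except with probability at most $16\delta/j$.
We discard these exceptional events.

\medskip\noindent
\emph{Step 5: the value of $\mu$.} Call a round $t\ge t_1+2$ of the passage a \emph{writing round} if the instruction read is \textsf{write} and $v>|g|/20$.
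In every round $t\ge t_1+2$ we have $|\bar x_1-\bar\mu|\le v+|g|/2+O(\ell)$. By \eqref{margin} and \eqref{reading}, outside writing rounds both arguments of the gate in \eqref{output} are at most
$-|g|/4+O(\ell)\le-\ell$. If also $|\mu|\le\Lambda/8$, all arguments in $[\mu]_{-g/2}$ have modulus at least $\ell$, and $\mu$ changes by only $O(u^{-3})$ in that round.

By \eqref{pulse} and $u\ge K^{2n_j}$, one of the copies reads position $n_j$ with $v\ge\sqrt u/3$. This happens $O(\log u)$ rounds after $t_0$, when $|g|=O(\log u)$.
The gate in \eqref{output} is then fully open, so the new $\mu$ is within $e_t$ of $x_1$.
Positions $n_{j''}$ with $j''\ge j+2$ give no writing rounds, since $n_{j''}\ge4n_{j+1}>2\Lambda$. So at most three writing rounds follow, at positions $n_j$ and $n_{j+1}$.
In each of them $v>\Lambda/40$, so \eqref{answer} holds, and the new $\mu$ is within $e_t$ of a point between the old $\mu$ and $x_1$.
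By induction, for the rest of the passage,
\[
|\mu|\le\Lambda/500+O(\ell)\le\Lambda/8,\qquad\chi\mu\ge j/2-j/4-O(u^{-2})\ge1 .
\]
This proves \eqref{claim}.

\subsection{Proof of Theorem \ref{thm:main}}

Take the family and the value of $\theta$ constructed in Section \ref{sec:construction}. Note that $\E[e_t\mid\cG_t]\le\delta\le1/2$.

\medskip\noindent
\emph{The case $C^{(k)}\in S$.} We use a drift argument over state-dependent times, as in \citet{MT94}. By Lemmas \ref{lem:tests} and \ref{lem:key}, there is $R\ge1$ such that
$\E[u_\tau\mid\cG_{\tau_0}]\le\frac34u_{\tau_0}$ whenever $u_{\tau_0}>R$. Start from $\xi_0=0$ and $\tau_0=0$. If $u_{\tau_i}>R$, let $\tau_{i+1}$ be the time given by Lemma \ref{lem:key} started at $\tau_i$.
Otherwise let $\tau_{i+1}=\tau_i+1$. In the first case $\tau_{i+1}-\tau_i\le201u_{\tau_i}$. Using \eqref{speed} in the second case, we get
\[
\E\Bigl[u_{\tau_{i+1}}-u_{\tau_i}+\frac{\tau_{i+1}-\tau_i}{1000}\Bigm|\cG_{\tau_i}\Bigr]\le5\cdot\mathbf 1\{u_{\tau_i}\le R\}.
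\]
Summing over the at most $n$ indices with $\tau_i<n$ gives $\sum_{t<n}\Prob(u_t\le R)\ge n/5000$.
The bounds built into \eqref{trigger}--\eqref{output} show that $|\xi_{t+3}|\le c(1+u_t+e_t+e_{t+1}+e_{t+2})$ for a constant $c$.
So for some $R'$ we have $\Prob(|\xi_{t+3}|\le R')\ge\frac12\Prob(u_t\le R)$ for all $t$. By (R4), the model has a stationary solution.

\medskip\noindent
\emph{The case $C^{(k)}\notin S$.} Suppose that there is a stationary solution. Then $\{\xi_t\}$ is a stationary sequence.
Let $j$ be large with $f_j(C^{(k)})=f_{j+1}(C^{(k)})=1$, and put $V(u)=\min(1,U_j/u)$. For $u=u_{\tau_0}\in[U_j,U_{j+1})$, Lemma \ref{lem:key} gives
\[
\E[V(u_\tau)\mid\cG_{\tau_0}]\le\bigl(\tfrac13+o(1)\bigr)V(u)+O(u^{-2})\le\tfrac12V(u).
\]
Suppose that $u_1\in[4U_j,U_{j+1}/8]$, and iterate the stopping times of Lemma \ref{lem:key} from time $1$ until the size at one of them is outside $[U_j,U_{j+1})$.
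This happens almost surely, because $V$ is bounded away from zero on that interval. By the supermartingale inequality, the exit is downwards with probability at most $V(u_1)\le1/4$.
If it is upwards, then $u_t>U_j/2>j$ at all times until $u_t$ first reaches $U_{j+1}$.
Let $m_j=\lfloor U_{j+1}/32\rfloor$. By \eqref{speed} and Markov's inequality, $u_t$ reaches $U_{j+1}$ by time $m_j$ with probability at most $(U_{j+1}/8+4m_j)/U_{j+1}\le1/4$.
Hence, with conditional probability at least $1/2$, we have $|\xi_t|>j$ for $1\le t\le m_j$.

The first coordinate of $\xi$ is $g$. By (R3) and \eqref{long}, on $\{|\xi_0|\le j\}$ the event $u_1\in[4U_j,U_{j+1}/8]$ has conditional probability at least $\pi_j$. Therefore the events
\[
H_t=\{|\xi_t|\le j,\ |\xi_{t+i}|>j\text{ for }1\le i\le m_j\}
\]
have probability at least $\frac12\pi_j\Prob(|\xi_0|\le j)$. The events $H_1,\dots,H_{m_j}$ are disjoint and equally likely, so this probability is at most $1/m_j$.
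By \eqref{long}, $m_j\ge j/\pi_j$. Thus $\Prob(|\xi_0|\le j)\le2/j$ for infinitely many $j$, which is impossible.

\subsection{Proof of Corollary \ref{cor}}

The map $\phi\mapsto C_\phi$ is continuous, so necessity follows from Proposition \ref{prop:fsigma}. The bivariate margin $C_\phi^{(2)}$ does not depend on $p$, and is a continuous injective function of $\phi$.
An $F_\sigma$ subset of $I$ is a countable union of compact sets, so its image in $\cC_2$ is $F_\sigma$. Apply Theorem \ref{thm:main} with $k=2$ to this image.

\end{document}
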